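\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pfa}{\mathbb{P}_{\mathrm{fa}}}
\newcommand{\Pmd}{\mathbb{P}_{\mathrm{md}}}
\newcommand{\ma}{m_\alpha}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uD}{\underline{D}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{col}{Corollary}

\begin{document}

\title{Exact Error Exponents for Transient Change Detection When Only $r$ of $K$ Identical Channels Can Be Measured}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signal integrity monitoring in satellite navigation requires a fault to be flagged within a fixed number $m$ of samples. We study this transient change detection problem for a receiver that tracks $K$ channels but can measure only $r$ of them at a time, chosen adaptively. A fault hits an unknown set of at least $\kappa$ channels. The samples are independent, and all channels have the same known nominal and faulty densities, with a common support and a square-integrable log-likelihood ratio. For every fixed $K$, $r$ and $\kappa$, we determine the exact trade-off between the exponents, as $m\to\infty$, of the worst-case probabilities of false alarm and missed detection, over all sampling rules and stopping times. The trade-off is explicit. It is attained by a finite moving average test fed by a schedule that measures the most suspicious channels. The same exponents are optimal when the start of the fault is known, and in that case we find the minimal weighted error up to a polynomial factor. For a Gaussian mean change and equal exponents, nothing is lost relative to measuring all channels if and only if $2r\geq K+\kappa$.
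\end{abstract}

\section{Introduction}

A Global Navigation Satellite System (GNSS) receiver used in a critical application has to warn its user of a fault within a prescribed time to alert (TTA). Egea-Roca, Seco-Granados, L\'opez-Salcedo and Poor \cite{Egea} formulated the monitoring of the received signal as a problem of transient change detection (TCD). They proposed a finite moving average (FMA) of log-likelihood ratios (LLRs), bounded its two error probabilities, and called the monitor \emph{available} when both meet their requirements.

That analysis concerns one metric, observed at every epoch. A receiver tracks many satellites, and multipath may strike any of them. Metrics that describe the shape of the correlation peak need additional correlators, so it is natural to share a few measurement units among the channels. The receiver must then decide where to look as well as when to stop.

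The deadline makes this decision hard. Staying on a suspicious channel helps to settle its status, but meanwhile the TTA may be running out on another one. This paper asks which integrity requirements can be met with $r$ units for $K$ channels, by any method.

\subsection{Related Literature}

For a fully observed sequence, the Shewhart test maximizes the probability of detection at the first faulty sample, under a constraint on the mean time to false alarm \cite{Moustakides}. For longer windows and a Gaussian mean change, the FMA arises from optimizing a window-limited CUSUM \cite{Guepie}. Later work treats block tests \cite{Two}, unknown durations \cite{Sokolov}, and exact optimality under a survival-weighted average criterion \cite{Tajer}. No choice of channel is involved in these results.

Sampling control has been studied extensively in quickest change detection; see \cite{Halme} for a survey of multi-stream problems and \cite{Kartzman,Doss} for recent procedures. Xu, Mei and Moustakides \cite{Xu} showed that observing one stream at a time can give an asymptotically optimal \emph{mean} delay. Such results do not determine an exponentially small probability of missing a deadline.

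The closest results belong to active hypothesis testing. When the sample size may be random, the asymptotic theory goes back to Chernoff \cite{Chernoff}, and Cohen and Zhao \cite{Cohen} treat the search for anomalous channels. A deadline corresponds to a fixed sample size. For two simple hypotheses, the exponent trade-off is then that of Hoeffding and Blahut \cite{Hoeffding,Blahut}, and choosing the experiments adaptively does not improve it \cite{Hayashi}. With more hypotheses adaptivity can help. Nitinawarat, Atia and Veeravalli \cite{Nitinawarat} give upper and lower bounds on the best exponent, which do not match in general. Kartik, Nayyar and Mitra \cite{Kartik1,Kartik2} solve the Chernoff--Stein regime, in which only one kind of error has to decay exponentially, and apply it to testing for an anomalous channel. That regime is an endpoint of the trade-off curve. We are not aware of an earlier determination of the whole curve for $r<K$ and $\kappa<K$, even with a known change time.

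\subsection{Contributions}

We consider a fixed number of independent, statistically identical channels, under the assumptions of Section \ref{sec:back}. Let $f_0$ and $f_1$ be the nominal and faulty densities and let $D(s)=-\ln\int f_0^{1-s}f_1^s$. Suppose that a single faulty channel must be detected. We prove that false alarm and missed detection exponents $A,B>0$ are achievable if and only if, for some $s\in[0,1]$,
\begin{equation}\label{eq:intro}
(1-s)A+sB\leq\min\{D(s),\,rD(s/K)\}.
\end{equation}
Theorem \ref{th:main} gives the general form of this result, for faults on at least $\kappa$ channels, with remainder terms at finite $m$. Theorem \ref{th:fixed} solves the corresponding fixed-sample problem up to a polynomial factor.

From these theorems we obtain the shortest possible TTA to first order, the exact loss in exponents of every predetermined schedule, and the number of units beyond which the exponents no longer improve. The optimal monitor keeps its guarantees when a fault makes the LLR stochastically larger than the tuned model predicts.

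Some of the ingredients are classical. Measuring the most suspicious channels goes back to \cite{Zigangirov,Castanon}; see also \cite{Cohen}. Bounding a missed detection by one window is the argument of \cite{Egea}, and selecting a window with few false alarms is a device of Lai \cite{Lai}. Our converse uses a state-dependent exponential change of measure, as in dynamic importance sampling \cite{Dupuis}. The new steps are a pathwise bound for the schedule and a matching change of measure, which concentrates progressively on the leading channels.

Section \ref{sec:back} describes the model and the monitor, and Section \ref{sec:stat} states the main results. Sections \ref{sec:metrics} and \ref{sec:results} evaluate them for the multipath metrics of \cite{Egea}. Section \ref{sec:conclusions} concludes, and the appendices prove the two theorems.

\section{Background on Transient Change Detection with Shared Measurements}
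\label{sec:back}

\subsection{Model and criterion}

Fix integers $1\leq r,\kappa\leq K$. Channel $k\in\{1,\dots,K\}$ produces a sample $x_{n,k}$ at each epoch $n\geq1$, and all samples are independent. Under $\PP_\infty$ they all have density $f_0$. Under $\PP_{v,J}$,
\begin{equation}
x_{n,k}\sim
\begin{cases}
f_1 & \text{if } k\in J \text{ and } v\leq n<v+m,\\
f_0 & \text{otherwise.}
\end{cases}
\end{equation}
The start $v$ and the set $J$ are unknown, and $|J|\geq\kappa$. The case $\kappa=1$ asks for every fault to be detected. A larger $\kappa$ is appropriate when redundancy in the position solution can cope with $\kappa-1$ faulty channels.

Throughout, $f_0\neq f_1$ are known and mutually absolutely continuous. The LLR
\[
y_{n,k}=\ln\frac{f_1(x_{n,k})}{f_0(x_{n,k})}
\]
is assumed to have a finite second moment under both densities.

At epoch $n$ the receiver chooses a set $R_n$ of $r$ channels and sees $x_{n,k}$ only for $k\in R_n$. The choice may depend on all earlier observations and on independent randomization. A \emph{monitor} is such a sampling rule together with a stopping time $T\geq1$. We use the criterion of \cite{Guepie,Egea}, with the worst case also taken over $J$:
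\begin{align}
\Pfa&=\sup_{l\geq1}\PP_\infty(l\leq T<l+\ma),\\
\Pmd&=\max_{|J|\geq\kappa}\ \sup_{v\geq1}\ \PP_{v,J}(T\geq v+m\mid T\geq v).
\end{align}
Values of $v$ with $\PP_\infty(T\geq v)=0$ are omitted. Given $\alpha\in(0,1/2]$ and $\beta\in(0,1)$, the monitor is \emph{available} if $\Pfa\leq\alpha$ and $\Pmd\leq\beta$. We express the requirements as
\begin{equation}
a=\ln(\ma/\alpha),\qquad b=\ln(1/\beta).
\end{equation}

\subsection{The leader schedule and its FMA stopping time}

Divide time into blocks of $N$ epochs. Each channel has a counter $S_k$, which is set to zero at the start of every block. At each epoch the \emph{leader schedule} measures the $r$ channels with the largest counters, breaking ties by index, and adds the observed LLRs to those counters. At the end of the block it outputs the score
\begin{equation}\label{eq:score}
Y=\max_{|J|\geq\kappa}S_J,\qquad S_J=\sum_{k\in J}S_k .
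\end{equation}
Thus $Y$ is the sum of the $\kappa$ largest counters and of any other positive ones.

Every interval of $m$ epochs contains $L=\lfloor m/N\rfloor-1$ consecutive complete blocks. For $L\geq1$, with $Y_j$ the score of block $j$, define
\begin{equation}\label{eq:fma}
T_{\mathrm F}(h)=N\cdot\inf\{j\geq L:\ Y_{j-L+1}+\dots+Y_j\geq h\}.
\end{equation}
We call this the \emph{leader FMA} monitor. Its schedule does not depend on $\alpha$, $\beta$ or $\kappa$.

\section{Statistical Performance of the Optimal Monitor}
\label{sec:stat}

For $p\in[0,1]$ let
\begin{equation}
D(p)=-\ln\int f_0^{1-p}f_1^{p},\qquad f_p=e^{D(p)}f_0^{1-p}f_1^{p}.
\end{equation}
The densities $f_p$ are bounded by a constant multiple of $f_0+f_1$. Hence $D$ is twice continuously differentiable on $[0,1]$, and $-D''(p)>0$ is the variance of the LLR under $f_p$. Also $D(0)=D(1)=0$, so $D>0$ on $(0,1)$.

Put $\rho=\min(r,\kappa)$ and $q_i=(\kappa-i)/(K-i)$ for $0\leq i<\rho$. Define vectors of length $K$ by
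\begin{equation}\label{eq:pi}
\pi^i=(\underbrace{1,\dots,1}_{i},q_i,\dots,q_i)\quad(0\leq i<\rho),\qquad
\pi^\rho=(\underbrace{1,\dots,1}_{\kappa},0,\dots,0).
\end{equation}
Each has nonincreasing entries that sum to $\kappa$. Let $D_i(s)=\sum_{k=1}^rD(s\pi^i_k)$, that is,
\begin{equation}\label{eq:Di}
D_i(s)=iD(s)+(r-i)D(sq_i)\quad(i<\rho),\qquad D_\rho(s)=\rho D(s).
\end{equation}
The function that governs availability is
\begin{equation}\label{eq:Dstar}
D_*(s)=\min_{0\leq i\leq\rho}D_i(s).
\end{equation}
For $\kappa=1$ it is the right side of \eqref{eq:intro}. Informally, $D_i$ describes a period in which $i$ channels stand out and hold one unit each, while the other $K-i$ look equally suspicious and compete for the remaining units.

\begin{theorem}\label{th:main}
Under the assumptions of Section \ref{sec:back}, there is a constant $C$, depending only on $f_0$, $f_1$ and $K$, with the following property. For $m\geq2$, $\ma\geq1$, $\alpha\in(0,1/2]$ and $\beta\in(0,1)$, let
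\begin{equation}
\Gamma=\max_{0\leq s\leq1}\{mD_*(s)-(1-s)a-sb\}.
\end{equation}
\begin{enumerate}
\item[(i)] If $\Gamma\geq C\sqrt{m\ln m}$, the leader FMA monitor with $N=\lceil\sqrt{m\ln m}\,\rceil$ and $h=a-b$ is available.
\item[(ii)] If $\Gamma<-C\ln m$, no monitor is available.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:upper} for (i) and Appendix \ref{app:lower} for (ii).
\end{IEEEproof}

If the start of the fault is known, the problem becomes a test with a budget of $m$ epochs. Let $\PP_J$ be the law under which the channels in $J$ have density $f_1$ at all epochs and the others have density $f_0$. Define
\begin{equation}
\mathcal R_m(h)=\inf\Big\{\PP_\infty(\mathcal A)+e^{-h}\max_{|J|\geq\kappa}\PP_J(\mathcal A^c)\Big\}.
\end{equation}
The infimum is over all sampling rules and all alarm events $\mathcal A$, possibly randomized, that are decided after $m$ epochs.

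\begin{theorem}\label{th:fixed}
Under the same assumptions there is $C'=C'(f_0,f_1,K)$ such that, for all $m\geq2$ and all real $h$,
\begin{equation}
\Big|\ln\mathcal R_m(h)+\max_{0\leq s\leq1}\{mD_*(s)+sh\}\Big|\leq C'\ln m .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The two directions are proved in Appendices \ref{app:upper} and \ref{app:lower}.
\end{IEEEproof}

Now let $m\to\infty$ with $f_0,f_1,K,r,\kappa$ fixed and $\ln\ma=o(m)$. Call a pair $A,B>0$ \emph{achievable} if some sequence of monitors has $\Pfa\leq e^{-mA+o(m)}$ and $\Pmd\leq e^{-mB+o(m)}$.

\begin{col}\label{col:region}
The pair $(A,B)$ is achievable if and only if
\begin{equation}\label{eq:region}
(1-s)A+sB\leq D_*(s)\quad\text{for some } s\in[0,1].
\end{equation}
Moreover, let $m^*$ be the least $m\geq2$ for which some monitor is available, and let
\begin{equation}\label{eq:M}
M=\min_{0<s<1}\frac{(1-s)a+sb}{D_*(s)} .
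\end{equation}
If $a,b\to\infty$ with $a/b$ bounded away from zero and infinity, then
\begin{equation}
M-O(\ln M)\leq m^*\leq M+O(\sqrt{M\ln M}).
\end{equation}
\end{col}
\begin{IEEEproof}
If \eqref{eq:region} holds, apply Theorem \ref{th:main}(i) with $a=mA-C\sqrt{m\ln m}$ and $b=mB-C\sqrt{m\ln m}$. Conversely, apply (ii) with $\alpha=e^{-m(A-\epsilon)}$ and $\beta=e^{-m(B-\epsilon)}$, divide by $m$, and let $m\to\infty$ and then $\epsilon\to0$.

For the second claim, $M\leq\max(a,b)/D_*(1/2)$, so $\delta=\min(a,b)/M$ is bounded away from zero. The minimizer in \eqref{eq:M} has $D_*(s)\geq\delta$, which gives $\Gamma\geq\delta(m-M)$ for $m\geq M$. For every $s$ we have $mD_*(s)\leq(m/M)[(1-s)a+sb]$, which gives $\Gamma\leq-\delta(M-m)$ for $m\leq M$. Theorem \ref{th:main} now yields both bounds.
\end{IEEEproof}

The next result compares adaptive sharing with a predetermined schedule and with measuring everything.

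\begin{col}\label{col:compare}
(a) If the sets $R_n$ must be deterministic, the achievable pairs are given by \eqref{eq:region} with $D_*$ replaced by $(r\kappa/K)D$. When $r,\kappa<K$, this function is strictly below $D_*$ on $(0,1)$.

(b) If $r=K$, then $D_*=\kappa D$. The optimal pair with parameter $s\in(0,1)$ is then
\[
A_s=\kappa[D(s)-sD'(s)],\qquad B_s=\kappa[D(s)+(1-s)D'(s)].
\]
This pair is achievable with $r$ units if and only if $D_*(s)=\kappa D(s)$ for that $r$. For $\kappa=1$ the condition is
\begin{equation}\label{eq:lossless}
r\geq D(s)/D(s/K).
\end{equation}
\end{col}
\begin{IEEEproof}
(a) In any window of $m$ epochs, the $\kappa$ least measured channels supply at most $\lceil mr\kappa/K\rceil$ samples. The other samples carry no information about a fault on these channels. Necessity follows by taking the window in \eqref{eq:window} below and applying Theorem \ref{th:fixed} to one channel with this number of samples.

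For sufficiency, measure the channels cyclically, so that each has at least $mr/K-1$ samples in every window. Raise an alarm when the LLRs of the last $m$ epochs, summed over some $J$ with $|J|\geq\kappa$, reach $m(A-B)$. Chernoff's bound and a union bound over $J$ give the exponents.

By concavity, $D(sw)\geq wD(s)$ for $w\in[0,1]$, strictly if $s,w\in(0,1)$. The first $r$ entries of $\pi^i$ sum to at least $r\kappa/K$. If $r,\kappa<K$, this last inequality is strict for $i\geq1$, while the entries of $\pi^0$ lie in $(0,1)$. This proves the strict comparison.

(b) For $r=K$, the same concavity bound gives $D_i\geq\kappa D=D_\rho$. For any $r$ we have $D_*\leq\kappa D$. The line $u\mapsto(1-u)A_s+uB_s$ is tangent to $\kappa D$ at $s$ and lies strictly above it elsewhere. So \eqref{eq:region} can hold only at $s$, and it holds there exactly when $D_*(s)=\kappa D(s)$.
\end{IEEEproof}

In practice $f_1$ is tuned to the smallest fault of interest \cite{Egea}. With adaptive sampling it is not obvious that a larger fault is easier to detect, since it also changes the schedule.

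\begin{col}\label{col:robust}
Let the actual laws vary with the channel, the epoch and the past. Suppose that, conditionally on the past, the samples measured at an epoch are independent. Suppose also that $y_{n,k}$ is conditionally stochastically no larger than under $f_0$ for a nominal sample, and no smaller than under $f_1$ for a faulty sample. Then Theorem \ref{th:main} holds with $\Pfa$ and $\Pmd$ maximized over all such laws.
\end{col}
\begin{IEEEproof}
The proof of (i) uses only conditional independence and the inequality ``$\leq$'' in \eqref{eq:mgf} below. The function averaged there is nondecreasing in the LLR for a nominal sample and nonincreasing for a faulty one, so the inequality is preserved. Part (ii) holds because the class contains the original model.
\end{IEEEproof}

\section{Signal Integrity Metrics}
\label{sec:metrics}

The three multipath metrics of \cite{Egea} are modeled by $f_j=\mathcal N(\mu_j,\sigma_j^2)$, $j=0,1$, so our assumptions on the densities hold. With $V_s=s\sigma_0^2+(1-s)\sigma_1^2$, Gaussian integration gives
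\begin{equation}\label{eq:gauss}
D(s)=\frac{s(1-s)(\mu_1-\mu_0)^2}{2V_s}+\frac12\ln\frac{V_s}{\sigma_0^{2s}\sigma_1^{2(1-s)}} .
\end{equation}

\subsection{C/N$_0$ metric (Gaussian mean change)}

For the carrier-to-noise metric $\sigma_0=\sigma_1$. Hence $D(s)=\gamma s(1-s)$ with $\gamma=(\mu_1-\mu_0)^2/(2\sigma_0^2)$.

\begin{col}\label{col:mean}
For a Gaussian mean change the following hold.

(a) Let $r,\kappa<K$, and define $s_{-1}=0$, $s_\rho=1$ and
\begin{equation}\label{eq:si}
\frac1{s_i}=2+(K-\kappa)\left(\frac1{K-r}-\frac1{K-i}-\frac1{K-i-1}\right),\qquad 0\leq i<\rho .
\end{equation}
The $s_i$ increase strictly, and $D_*=D_i$ on $[s_{i-1},s_i]$. In particular, no term of \eqref{eq:Dstar} is redundant.

(b) The equal exponents $A=B=\kappa\gamma/4$ of full measurement are achievable if and only if $2r\geq K+\kappa$.

(c) For $r=\kappa=1$ and $K\geq2$, the first-order minimal TTA \eqref{eq:M} is given by
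\begin{equation}
\gamma M=
\begin{cases}
(\sqrt a+\sqrt b)^2, & b/a\leq K^{-2},\\[2pt]
(K+1)(b+a/K), & K^{-2}\leq b/a\leq K+1-1/K,\\[2pt]
\big(\sqrt a+\sqrt{Kb-(K-1)a}\,\big)^2, & b/a\geq K+1-1/K .
\end{cases}
\end{equation}
\end{col}
\begin{IEEEproof}
(a) Write $\bar r=K-r$, $\bar\kappa=K-\kappa$ and $e_i=1/(K-i)$. Expanding \eqref{eq:Di}, for $0\leq i\leq\rho$,
\[
\frac{D_i(s)}{\gamma s}=r-\bar\kappa+\bar r\bar\kappa e_i-s\big[r-2\bar\kappa+(\bar\kappa^2+2\bar r\bar\kappa)e_i-\bar r\bar\kappa^2e_i^2\big].
\]
Therefore $D_{i+1}(s)-D_i(s)=\gamma s\,\bar r\bar\kappa\,(e_{i+1}-e_i)(1-s/s_i)$. The right side of \eqref{eq:si} decreases strictly in $i$. It exceeds one because $e_i<e_{i+1}\leq\min(1/\bar r,1/\bar\kappa)$. This proves (a).

(b) By Corollary \ref{col:compare}(b) we need $D_*(1/2)=\kappa D(1/2)$. This holds for $r=K$ and fails for $r<\kappa$, in agreement with the claim. For $\kappa\leq r<K$, by (a), it holds if and only if $s_{\kappa-1}\leq1/2$. That condition reads
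\[
\bar r\leq\frac{\bar\kappa}2+\frac{\bar\kappa}{2(2\bar\kappa+1)} .
\]
The last term lies in $(0,1/4)$ and $\bar r,\bar\kappa$ are integers, so the condition is $2\bar r\leq\bar\kappa$.

(c) Here $s_0=K/(K+1)$. For $s\geq s_0$, $\gamma$ times the ratio in \eqref{eq:M} is $a/s+b/(1-s)$. Its minimum on this range is $(\sqrt a+\sqrt b)^2$ if $a\geq K^2b$, and is attained at $s_0$ otherwise.

For $s\leq s_0$, put $u=s/K$ and $b'=Kb-(K-1)a$. The same quantity becomes $a/u+b'/(1-u)$. Its minimum on this range is $(\sqrt a+\sqrt{b'})^2$ if $b'\geq K^2a$, and is attained at $s_0$ otherwise. The conditions $a\geq K^2b$ and $b'\geq K^2a$ exclude each other, and the value at $s_0$ is $(K+1)(b+a/K)$.
\end{IEEEproof}

In the middle range of (c) the trade-off between $a$ and $b$ is linear. The corresponding value for a predetermined schedule is $K(\sqrt a+\sqrt b)^2/\gamma$. At $a=b$ it is larger by the factor $4K^2/(K+1)^2$.

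\subsection{DLLout and SAM metrics (variance and general Gaussian changes)}

For the code discriminator output (DLLout), $\mu_0=\mu_1=0$ and $\sigma_1>\sigma_0$, so only the second term of \eqref{eq:gauss} remains. The LLR increases with $x^2$. Corollary \ref{col:robust} therefore covers every faulty variance above the tuned one, just as it covers every mean shift beyond the tuned one for the C/N$_0$ metric.

For the slope asymmetry metric (SAM), both terms of \eqref{eq:gauss} are present. Theorems \ref{th:main} and \ref{th:fixed} apply to the tuned densities. The ordering required by Corollary \ref{col:robust} has to be checked for the actual parameters.

\section{Numerical Results}
\label{sec:results}

We evaluate the formulas for $K=12$, $\kappa=1$ and equal exponents. The best common exponent is then $\max_sD_*(s)$. These are asymptotic values and do not come from simulations.

For a mean change, the fraction of the full-measurement exponent that is retained is $4s_0(1-s_0)$ for $r\leq K/2$, where $s_0=K(K-r)/(K^2-r)$. Table \ref{tab} compares it with the fraction $r/K$ of a predetermined schedule. Two adaptively scheduled units do better than six predetermined ones.

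\begin{table}[h]
\centering
\caption{Fraction of the full-measurement exponent for a mean change ($K=12$, $\kappa=1$, $A=B$)}
\label{tab}
\begin{tabular}{lccccccc}
\toprule
$r$ & 1 & 2 & 3 & 4 & 5 & 6 & 7\\
\midrule
Optimal & 0.284 & 0.524 & 0.717 & 0.862 & 0.956 & 0.998 & 1\\
Predetermined & 0.083 & 0.167 & 0.250 & 0.333 & 0.417 & 0.500 & 0.583\\
\bottomrule
\end{tabular}
\end{table}

The least number of units that loses nothing follows from \eqref{eq:lossless}, evaluated at the maximizer of $D$. We use the parameters of \cite{Egea}.
\begin{itemize}
\item For C/N$_0$, $s=1/2$ and $D(s)/D(s/12)\approx6.26$, so $7$ units are needed.
\item For DLLout with $\sigma_1/\sigma_0=7$, $s\approx0.764$ and the ratio is about $8.69$, so $9$ units are needed.
\item For SAM with $\mu_1-\mu_0=0.1$, $\sigma_0^2=1.14\cdot10^{-3}$ and $\sigma_1^2=2.03\cdot10^{-3}$, $s\approx0.571$ and the ratio is about $7.04$, so $8$ units are needed.
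\end{itemize}

\section{Conclusions}
\label{sec:conclusions}

For a fixed number of independent identical channels with known densities, the function $D_*$ decides which pairs of error exponents a receiver with shared measurement units can attain. An FMA test with the leader schedule attains all of them, and knowing when the fault starts would not improve them.

Two questions remain open. The remainders in Theorem \ref{th:main}, of orders $\ln m$ and $\sqrt{m\ln m}$, do not match, and their constants are too crude for very short windows. Also, channels of unequal quality are covered only in the worst-case sense of Corollary \ref{col:robust}. We have not found the exact region when their differences are known and can be exploited.

\appendices

\section{Performance of the Leader Schedule}
\label{app:upper}

\subsection{A bound for one block}

Write $\EE_J$ for expectation under $\PP_J$, with $\PP_\emptyset=\PP_\infty$ and $S_\emptyset=0$. The definition of $D$ gives, for every channel $k$ and $p\in[0,1]$,
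\begin{equation}\label{eq:mgf}
\EE_J\exp\big\{(p-\one\{k\in J\})\,y_{n,k}\big\}=e^{-D(p)} .
\end{equation}

\begin{lemma}\label{lem:block}
Let $Y$ and $S_J$ be as in \eqref{eq:score} at the end of one block, and put $\nu=K^2+K$. For every $J\subseteq\{1,\dots,K\}$ and $s\in[0,1]$,
\begin{equation}
\EE_J\,e^{sY-S_J}\leq\Lambda_N(s):=K^{K+2}(N+1)^{\nu}e^{-(N-\nu)D_*(s)} .
\end{equation}
\end{lemma}

\begin{IEEEproof}
We construct a deterministic family $\mathcal W$ of at most $K^{K+2}(N+1)^\nu$ arrays $w=(w_{t,k})$ with entries in $[0,1]$. On every sample path, some $w\in\mathcal W$ will satisfy both
\begin{align}
Y&\leq\sum_{t=1}^N\sum_{k\in R_t}w_{t,k}\,y_{t,k},\label{eq:w1}\\
\sum_{t=1}^N\sum_{k\in R_t}D(sw_{t,k})&\geq(N-\nu)D_*(s).\label{eq:w2}
\end{align}
This suffices. For a fixed $w$, let
\[
M_w=\exp\sum_{t=1}^N\sum_{k\in R_t}\big[(sw_{t,k}-\one\{k\in J\})y_{t,k}+D(sw_{t,k})\big].
\]
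Since $R_t$ is determined by the past, \eqref{eq:mgf} gives $\EE_JM_w\leq1$. By \eqref{eq:w1} and \eqref{eq:w2},
\[
e^{sY-S_J}\leq e^{-(N-\nu)D_*(s)}\sum_{w\in\mathcal W}M_w ,
\]
and the lemma follows on taking expectations.

Fix a path. Let $J^*$ attain the maximum in \eqref{eq:score}, and put $\kappa'=|J^*|\geq\kappa$. If $r=K$, take $w_{t,k}=\one\{k\in J^*\}$. There are fewer than $2^K$ such arrays, and both requirements hold. Assume from now on that $r<K$.

\emph{Step 1: the level.} Let $S_k(t)$ be the counter after $t$ epochs, and let $\lambda(t)$ be the $(r+1)$-th largest counter. Then
\begin{equation}\label{eq:level}
S_k(t)>\lambda(t)\ \Longrightarrow\ k\in R_{t+1}\ \Longrightarrow\ S_k(t)\geq\lambda(t).
\end{equation}
The $K-r$ counters not updated at epoch $t+1$ are at most $\lambda(t)$. Hence $\lambda$ is nonincreasing.

Let $k_1,\dots,k_I$ be the members of $J^*$ with $S_k(N)>\lambda(N)$, so that $0\leq I\leq\min(r,\kappa')$. Let $t_i$ be the last time at which $S_{k_i}(t)\leq\lambda(t)$. It exists because $t=0$ qualifies. Label these channels so that $t_1\leq\dots\leq t_I$, and put $t_0=0$ and $t_{I+1}=N$. Then
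\begin{equation}\label{eq:Ybound}
Y\leq\sum_{i=1}^I\big[S_{k_i}(N)-S_{k_i}(t_i)\big]+\sum_{i=1}^I\lambda(t_i)+(\kappa'-I)\lambda(t_{I+1}).
\end{equation}

\emph{Step 2: replacing the level by counters.} For $0\leq i\leq I$ put $q_i'=(\kappa'-i)/(K-i)$. Let $u^i$ be the vector that equals $0$ on $\{k_1,\dots,k_i\}$ and $q_i'$ elsewhere, and let $u^{I+1}=0$. Each difference $u^{i-1}-u^i$ has nonnegative entries. They sum to $1$ for $i\leq I$ and to $\kappa'-I$ for $i=I+1$.

For $1\leq i\leq I+1$ and each $k$, let $\tau_{i,k}$ be the last $t\leq t_i$ with $S_k(t)\geq\lambda(t)$. Since $\lambda$ is nonincreasing, $\lambda(t_i)\leq S_k(\tau_{i,k})$. So the last two terms of \eqref{eq:Ybound} add up to at most
\[
\sum_{i=1}^{I+1}\sum_{k=1}^K(u_k^{i-1}-u_k^i)\,S_k(\tau_{i,k}).
\]
This proves \eqref{eq:w1} with
\begin{equation}\label{eq:w}
w_{t,k}=\sum_{i=1}^I\one\{k=k_i,\ t>t_i\}+\sum_{i=1}^{I+1}(u_k^{i-1}-u_k^i)\,\one\{t\leq\tau_{i,k}\}.
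\end{equation}
The array is determined by $\kappa'$, $I$, the $k_i$, and the $I+K(I+1)\leq\nu$ times $t_1,\dots,t_I$ and $\tau_{i,k}$. So the family $\mathcal W$ of arrays that can arise has at most the stated size.

\emph{Step 3: the values of the weights.} Let $t_j<t\leq t_{j+1}$ with $0\leq j\leq I$. In the second sum of \eqref{eq:w} the terms with $i\leq j$ vanish. It follows that $w_{t,k}=1$ for $k\in\{k_1,\dots,k_j\}$. For any other $k$ we have $0\leq w_{t,k}\leq q_j'$, with equality on the right if $t\leq\tau_{i,k}$ for all $i>j$. In particular, all weights lie in $[0,1]$.

Call $t$ \emph{exceptional} if $t-1$ is one of the times $t_1,\dots,t_I$ or $\tau_{i,k}$. There are at most $\nu$ exceptional epochs. Suppose $t$ is not one of them.

For $i\leq j$ we have $t-1>t_i$, so $k_i\in R_t$ by \eqref{eq:level}. For any other $k\in R_t$, \eqref{eq:level} gives $\tau_{i,k}\geq t-1$ for all $i>j$. Equality is excluded, so $w_{t,k}=q_j'$. Therefore
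\begin{equation}\label{eq:rate}
\sum_{k\in R_t}D(sw_{t,k})=jD(s)+(r-j)D(sq_j').
\end{equation}
If $j\geq\rho$, this is at least $\rho D(s)\geq D_*(s)$. If $j<\rho$, then $q_j\leq q_j'\leq1$, and concavity gives $D(sq_j')\geq\min\{D(sq_j),D(s)\}$. So \eqref{eq:rate} is at least $\min\{D_j(s),rD(s)\}\geq D_*(s)$. Exceptional epochs contribute nonnegative terms, and \eqref{eq:w2} follows.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}(i)}

The counters are reset in each block, so Lemma \ref{lem:block} holds conditionally on everything before the block. With $J=\emptyset$ it gives $\EE_\emptyset e^{sY}\leq\Lambda_N(s)$. An interval of $\ma$ epochs contains at most $\ma$ decisions. By Markov's inequality,
\begin{equation}\label{eq:fa}
\Pfa\leq\ma e^{-sh}\Lambda_N(s)^L .
\end{equation}
If $|J|\geq\kappa$, then $S_J\leq Y$, and the lemma gives $\EE_Je^{-(1-s)Y}\leq\Lambda_N(s)$. A missed detection requires the scores of $L$ consecutive blocks inside the fault to sum to less than $h$. Conditioning on the observations before $v$, we get
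\begin{equation}\label{eq:md}
\Pmd\leq e^{(1-s)h}\Lambda_N(s)^L .
\end{equation}
For $h=a-b$, both $\Pfa/\alpha$ and $\Pmd/\beta$ are therefore at most $e^{(1-s)a+sb}\Lambda_N(s)^L$.

Now $LN\geq m-2N$, $L\leq m/N$ and $D_*\leq K\max D$. With $N=\lceil\sqrt{m\ln m}\,\rceil$ this gives
\[
L\ln\Lambda_N(s)\leq-mD_*(s)+C\sqrt{m\ln m}
\]
for a suitable $C$. Choosing the $s$ that attains $\Gamma$ proves (i) whenever $L\geq1$. Only finitely many $m$ have $L<1$. Since $\Gamma\leq mK\max D$, enlarging $C$ makes the hypothesis of (i) fail for all of them.

\subsection{The upper bound in Theorem \ref{th:fixed}}

Use one block of length $N=m$ and take $\mathcal A=\{Y\geq h\}$. The same two applications of Markov's inequality give $\mathcal R_m(h)\leq2e^{-sh}\Lambda_m(s)$ for every $s$. Optimizing over $s$ gives the required bound.

\section{Lower Bound for Every Sampling Rule}
\label{app:lower}

\subsection{An adaptive change of measure}

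Fix any sampling rule. Let $S_k(n)$ be the sum of the LLRs observed on channel $k$ up to epoch $n$, and let $S(n)$ be the vector of these sums. For a vector $S$ with ordered entries $S_{(1)}\geq\dots\geq S_{(K)}$, define
\[
Z_i(S)=\sum_{k=1}^K\pi_k^iS_{(k)},\qquad 0\leq i\leq\rho .
\]
Then $Z_\rho(S)=\max_{|J|=\kappa}S_J$. The entries of $\pi^{i+1}-\pi^i$ are first nonnegative and then nonpositive, and they sum to zero. Consequently
\begin{equation}\label{eq:chain}
Z_0(S)\leq Z_1(S)\leq\dots\leq Z_\rho(S).
\end{equation}

\begin{lemma}\label{lem:lower}
There is $C_1=C_1(f_0,f_1,K)$ such that, for every sampling rule, every $m\geq2$ and every real $h$,
\begin{equation}
\EE_\emptyset\min\big\{1,e^{Z_\rho(S(m))-h}\big\}\geq m^{-C_1}\exp\Big(-\max_{0\leq s\leq1}\{mD_*(s)+sh\}\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\uD_i=\min_{i\leq j\leq\rho}D_j$ and
\[
U_i(t,z)=\max_{0\leq s\leq1}\{t\,\uD_i(s)-sz\}.
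\]
We have $D_j''(s)=\sum_{k\leq r}(\pi_k^j)^2D''(s\pi_k^j)$ and $\pi_1^j\geq1/K$. So there are constants $c,G>0$ such that every $D_j$ is $G$-Lipschitz and every $D_j(s)+cs^2/2$ is concave. Both properties pass to the minima $\uD_i$. In particular, the maximizer in $U_i(t,z)$ is unique for $t>0$.

\emph{Step 1: construction.} We define a law $\QQ$, under which the receiver uses the same sampling rule, together with a state $(i_n,z_n)$ that starts at $(0,-h)$. After $n<m$ epochs, put $t=m-n$ and proceed as follows.
\begin{enumerate}
\item Let $s$ be the maximizer in $U_{i_n}(t,z_n)$. Let $j$ be the smallest index with $j\geq i_n$ and $D_j(s)=\uD_{i_n}(s)$.
\item Rank the channels by decreasing $S_k(n)$, breaking ties by index. Give the channel $k$ of rank $l$ the weight $w_k=\pi_l^j$.
\item Under $\QQ$, draw the samples of the channels $k\in R_{n+1}$ independently, with densities $f_{sw_k}$.
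\item Set $\xi=\sum_{k\in R_{n+1}}w_k\,y_{n+1,k}$, $\ z_{n+1}=z_n+\xi$ and $i_{n+1}=j$.
\end{enumerate}
By the rearrangement inequality and \eqref{eq:chain},
\[
Z_j(S(n+1))\geq\sum_kw_kS_k(n+1)=Z_j(S(n))+\xi\geq Z_{i_n}(S(n))+\xi .
\]
By induction $z_n\leq Z_{i_n}(S(n))-h$. Using \eqref{eq:chain} once more,
\begin{equation}\label{eq:terminal}
\big(h-Z_\rho(S(m))\big)^+\leq(-z_m)^+=U_{i_m}(0,z_m).
\end{equation}

\emph{Step 2: the cost of one epoch.} Let $\ell_n$ be the logarithm of $d\QQ/d\PP_\infty$ on the first $n$ epochs. We claim that, whichever set the receiver chooses,
\begin{equation}\label{eq:cost}
\ell_{n+1}-\ell_n=s\xi+\sum_{k\in R_{n+1}}D(sw_k)\leq s\xi+D_j(s).
\end{equation}
The equality follows from the definition of $f_p$. If $j=\rho$, at most $\rho$ measured channels have weight one and the others have weight zero, so the inequality holds.

If $j<\rho$, the choice of $j$ gives $D_j(s)\leq D_\rho(s)\leq rD(s)$. Since $r>j$, \eqref{eq:Di} then forces $D(sq_j)\leq D(s)$. The sum in \eqref{eq:cost} is therefore largest when $R_{n+1}$ contains the $j$ highest ranked channels, and it then equals $D_j(s)$.

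\emph{Step 3: the change in $U$.} For $i_n\leq l<j$ we have $D_l(s)>D_j(s)$. So $\uD_{i_n}$ and $\uD_j$ agree on a neighborhood of $s$ in $[0,1]$. Thus $s$ is a local maximizer of the concave function $g(u)=t\,\uD_j(u)-uz_n$, and hence a global one. It follows that $g(s)=U_{i_n}(t,z_n)$ and
\[
g(u)\leq g(s)-\tfrac12ct(u-s)^2,\qquad 0\leq u\leq1 .
\]
Using also $\uD_j(s)=D_j(s)$ and the Lipschitz bound,
\begin{align*}
U_j(t-1,z_n+\xi)&=\max_u\{g(u)-\uD_j(u)-u\xi\}\\
&\leq g(s)-D_j(s)-s\xi+\max_u\big\{(G+|\xi|)|u-s|-\tfrac12ct(u-s)^2\big\}\\
&\leq U_{i_n}(t,z_n)-D_j(s)-s\xi+\varepsilon_n ,
\end{align*}
where $\varepsilon_n=(G+|\xi|)^2/(2ct)$. Adding \eqref{eq:cost}, we obtain on every path
\[
\ell_{n+1}+U_{i_{n+1}}(m-n-1,z_{n+1})\leq\ell_n+U_{i_n}(m-n,z_n)+\varepsilon_n .
\]

\emph{Step 4: conclusion.} Sum over $n$ and use \eqref{eq:terminal} to get
\[
\ell_m+\big(h-Z_\rho(S(m))\big)^+\leq U_0(m,-h)+\sum_{n=0}^{m-1}\varepsilon_n .
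\]
The second moment of the LLR under $f_p$ is bounded uniformly in $p$. So $\EE_\QQ\varepsilon_n$ is at most a constant divided by $m-n$, and $\sum_n\EE_\QQ\varepsilon_n\leq C_1\ln m$. By Jensen's inequality,
\[
\EE_\emptyset\,e^{-(h-Z_\rho(S(m)))^+}=\EE_\QQ\,e^{-\ell_m-(h-Z_\rho(S(m)))^+}\geq m^{-C_1}e^{-U_0(m,-h)} .
\]
Since $\uD_0=D_*$, this is the assertion.
\end{IEEEproof}

\subsection{The lower bound in Theorem \ref{th:fixed}}

The sampling rule is the same under all hypotheses. The likelihood ratio of $\PP_J$ to $\PP_\infty$ on the observed data is therefore $e^{S_J(m)}$. For any alarm event $\mathcal A$,
\[
\EE_\emptyset\min\big\{1,e^{Z_\rho(S(m))-h}\big\}\leq\PP_\infty(\mathcal A)+e^{-h}\sum_{|J|=\kappa}\PP_J(\mathcal A^c).
\]
There are at most $2^K$ sets $J$. Lemma \ref{lem:lower} now gives
\[
\mathcal R_m(h)\geq2^{-K}m^{-C_1}\exp\big(-\max_s\{mD_*(s)+sh\}\big),
\]
which completes the proof of Theorem \ref{th:fixed}.

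\subsection{Proof of Theorem \ref{th:main}(ii)}

Consider an available monitor. We first find a $v$ with
\begin{equation}\label{eq:window}
\PP_\infty(T<v+m\mid T\geq v)\leq4m\alpha/\ma=4me^{-a}.
\end{equation}
If $m>\ma$, take $v=1$ and use $\PP_\infty(T\leq m)\leq\lceil m/\ma\rceil\alpha$. If $m\leq\ma$, the first $\ma$ epochs contain $\lfloor\ma/m\rfloor\geq\ma/(2m)$ disjoint windows of length $m$. One of them contains $T$ with probability at most $2m\alpha/\ma$. Its first epoch $v$ has $\PP_\infty(T\geq v)\geq1-\alpha\geq1/2$, which gives \eqref{eq:window}.

Conditionally on $T\geq v$, the history before $v$ has the same law under $\PP_\infty$ and under every $\PP_{v,J}$, and it is independent of the later samples. It can thus be treated as randomization. On epochs $v,\dots,v+m-1$ the monitor then defines a sampling rule, continued arbitrarily after $T$, and an alarm event $\{T<v+m\}$. Hence
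\[
\mathcal R_m(a-b)\leq4me^{-a}+e^{-(a-b)}e^{-b}=(4m+1)e^{-a}.
\]
By Theorem \ref{th:fixed},
\[
\Gamma=\max_s\{mD_*(s)+s(a-b)\}-a\geq-C'\ln m-\ln(4m+1).
\]
This proves (ii) for a large enough $C$.

\end{document}
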